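\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Subcube Heavy Hitters Need Quadratic Space\\
When the Naive Bayes Class Is Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subcube heavy hitter query names $k$ of the $d$ coordinates of a data stream and asks whether given values occur in them together with frequency at least $\gamma$ or below $\gamma/4$. For constant $\gamma$, sampling answers all such queries in $\tilde O(kd)$ space. Kveton, Muthukrishnan, Vu and Xian reduced this to $\tilde O(d)$ when a Naive Bayes model with a constant number of classes predicts every subcube frequency within $\gamma/10$. Their algorithm sees the class of each item, and they asked whether the class can be learned from the stream.

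We show that hiding the class removes the saving. Under the same assumption, with three values per coordinate and a sufficiently large constant number of hidden classes, every $p$-pass algorithm needs $\Omega(kd/p)$ bits. This holds for every sufficiently small constant $\gamma$ and for $\log_2 d\le k\le d/3$. For constant $p$ and $k=\lfloor d/3\rfloor$ the bound is $\Omega(d^2)$ and is optimal, although $O(d\log d)$ bits describe a model that answers every query.

With a narrower gap between the thresholds, two classes and binary coordinates suffice. As a consequence, fitting a two-class model in a constant number of passes, with subcube error within any constant factor of the promised error, needs $\Omega(d^2)$ bits.
\end{abstract}

\section{Introduction}

We study how much a probabilistic model helps in finding frequent combinations of values in a high-dimensional stream. Without a model, the space needed can be quadratic in the dimension. Kveton, Muthukrishnan, Vu and Xian~\cite{KMVX} showed that a Naive Bayes model makes it nearly linear, provided that each item arrives with its class. In many applications the class is a user's intent or a document's topic, and it is not recorded. The paper~\cite{KMVX} ends by asking whether the model can be fitted, and the latent dimension learned, from the stream itself. We show that in the worst case these tasks cost as much space as having no model.

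\paragraph{Subcube heavy hitter problems.}
The stream consists of $m$ items in $[n]^d$. For $T\subseteq[d]$ and $v\in[n]^T$, let $f_T(v)$ be the fraction of items that equal $v$ on $T$. The problem with thresholds $\gamma>\gamma'$ is to read the stream and then answer, for all $|T|=k$ and all $v$, YES if $f_T(v)\ge\gamma$ and NO if $f_T(v)<\gamma'$. With probability at least $3/4$, all answers must be correct simultaneously. The default in~\cite{KMVX} is $\gamma'=\gamma/4$.

Suppose that each item has a label in $[\ell]$. Let $f(z)$ be the fraction of items with label $z$, and let $f_i(x\mid z)$ be the fraction of those items that have value $x$ in coordinate $i$. The Naive Bayes prediction is
\[
q_T(v)=\sum_{z} f(z)\prod_{i\in T}f_i(v_i\mid z).
\]
\begin{tcolorbox}
A stream is \emph{$(\ell,\alpha)$-Naive Bayes} if its items can be given labels in $[\ell]$ so that
\[
|f_T(v)-q_T(v)|<\alpha\quad\text{for all }T\subseteq[d]\text{ and }v\in[n]^T .
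\]
The labels are not part of the input.
\end{tcolorbox}
With $\alpha=\gamma/10$, this is the formal assumption of \cite[Section~4]{KMVX} with the class coordinate deleted. When the labels are supplied, their algorithm uses two passes and $\tilde O(\ell d/\gamma)$ space.

\paragraph{Related works.}
For unrestricted data, Liberty, Mitzenmacher, Thaler and Ullman~\cite{LMTU} proved that itemset sketches need $\Omega(kd\log(d/k)/\gamma)$ bits over a wide range of parameters; see also Price~\cite{Price}. Cormode, Dickens and Woodruff~\cite{CDW} treat other frequency problems on projections, also without a model. The bounds of~\cite{LMTU,Price} show that no small summary \emph{exists}. Such an argument cannot work here, since for constant $\ell$ and $n$ the function $q$ is a correct summary with $O(d\log m)$ bits. We have to show that it is hard to \emph{find}.

The closest bounds of that kind concern planted structure. Fei, Minzer and Wang \cite[Theorem~1.11]{FMW} prove a multi-pass lower bound, linear in the number of variables, for constraint satisfaction problems that support pairwise independence. Garg, Hastings, Pabbaraju and Sharan~\cite{GHPS} give multi-pass bounds for planted bicliques and sparse Gaussian signals. Pensia et al.~\cite{PGVSV} give superlinear one-pass bounds for Gaussian mixtures, including $\Omega(d^{5/4})$ for two components and $O(d)$ samples. We know of no earlier superlinear bound for subcube heavy hitters under the Naive Bayes assumption with a constant number of classes.

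\paragraph{Our contributions.}
Throughout, $d$ is sufficiently large and $\log_2d\le k\le d/3$.
\begin{itemize}
\item \emph{The saving depends on seeing the class} (Theorem~\ref{thm:main}). There is an absolute constant $\ell$ such that, for every sufficiently small constant $\gamma$, the problem with thresholds $\gamma$ and $\gamma/4$ on $(\ell,\gamma/10)$-Naive Bayes streams over $[3]^d$ needs $\Omega(kd/p)$ bits in $p$ passes.
\item \emph{Two classes are hard for a narrower gap} (Theorem~\ref{thm:two}). For every constant $C$ there are constants $\gamma,\alpha>0$ for which the same bound holds for binary $(2,\alpha)$-Naive Bayes streams and thresholds $\gamma$ and $\gamma-C\alpha$. With labels, every $C\ge2$ can be handled in $O(d\log m)$ bits by computing $q$.
\item \emph{Learning the model is as hard} (Corollary~\ref{cor:fit}). On these two-class streams, a constant-pass algorithm needs $\Omega(d^2)$ bits to find a model, or a labeling with a constant number of classes, whose subcube error is at most $C\alpha$.
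\end{itemize}
The bounds hold even for streams of $O(k)$ items in random order. For constant thresholds and alphabet size, a sample of $O(\min\{k\log d,d\})$ items answers all queries, by Hoeffding's inequality and a union bound. So for constant $p$ our bounds are tight up to a factor $O(\log d)$, and up to a constant factor when $k=\Theta(d)$.

\paragraph{Background on the construction.}
Each item contains a few random literals on the bits of a secret $\sigma$, together with $\Omega(d)$ further columns. One column is correlated with the truth values of the literals, but not with any two of them. Exploiting this correlation takes $\Omega(k)$ bits of memory, and an algorithm that does not know the column must pay this for most columns.

The difficulty is to make such a stream satisfy the assumption. If a query has correlation $\delta$ with $\sigma$, then the part of its frequency that depends on $\sigma$ contains only the powers $\delta^3,\delta^4,\dots$. Our Naive Bayes models, in contrast, have a term linear in $\delta$. The two can be reconciled because the assumption asks only for uniform approximation, and polynomials in $\delta^3$ approximate every continuous function on $[-1,1]$. Thus the model has a first-order correlation that is absent from the data.

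Several tools are borrowed. Lemma~\ref{lem:local} is the expansion argument used for random linear equations in~\cite{BOT}. Lemma~\ref{lem:fool} is a version of the ``bounded independence plus noise'' theorem of Haramaty, Lee and Viola~\cite{HLV}. Summing information over columns under a reference distribution follows~\cite{BJKS,GHPS}, and removing low-order terms is in the spirit of moment matching~\cite{DKS}. We prove the versions that we use.

\section{The Hard Streams}\label{sec:streams}

\paragraph{Templates.}
A \emph{template} is a joint distribution of a type $\tau$ from a finite set, a length $N\ge0$ with finite mean, signs $\xi\in\{\pm1\}^N$, a value $y\in[n]$, and a label $z\in[\ell]$. Each label has probability $w_z>0$. Write $\nu_{\tau,N}$ for the law of $y$ given $(\tau,N)$. We require the following.
\begin{itemize}
\item[(T1)] Given $(\tau,N)$, the signs $\xi$ are uniform.
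\item[(T2)] Given $(\tau,N)$ and at most two of the signs, $y$ has law $\nu_{\tau,N}$.
\item[(T3)] Given $(\tau,N,\xi)$, the law of $y$ has the same support as $\nu_{\tau,N}$. Also, $\nu_{\tau,N}(v)\le1/2$ for all $v$.
\end{itemize}
Put $y_0=y$. Given $(\tau,N,\xi,y,z)$, draw \emph{decoys} $y_1,y_2,\dots$ independently from $\nu_{\tau,N}$. A \emph{pattern} is an event $E=\{y_j=v_j\text{ for all }j\in J\}$, where $J$ is finite and possibly empty. On the square
\[
\Delta=\{(u,\delta):|\delta|\le\min(u,2-u)\}
\]
define
\begin{align*}
P_E(u,\delta)&=\E\Big[\one_E\prod_{r=1}^N\frac{u+\xi_r\delta}{2}\Big],\\
Q_E(u,\delta)&=\sum_z w_z\,e^{\lambda_z(u-2)+\kappa_z\delta}\prod_{j\in J}\Pr[y_j=v_j\mid z],
\end{align*}
where $\lambda_z=\frac12\E[N\mid z]$ and $\kappa_z=\frac12\E[\sum_r\xi_r\mid z]$. These will be the true and the predicted frequencies of a query. The \emph{error} of the template is $\sup_{E,\Delta}|P_E-Q_E|$, and its \emph{signal} is $F=P_{\{y=1\}}$.

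The exponents in $Q_E$ are nonpositive on $\Delta$. Hence, by (T3), a pattern with at least $j_0$ decoys has $P_E,Q_E\le2^{-j_0}$. Up to symmetry there are only finitely many other patterns. It follows that conditioning on $N\le L$ changes the error and the signal by amounts that tend to zero as $L\to\infty$. It also preserves (T1)--(T3). In this section and the next we therefore assume $N\le L$, and constants may depend on the template.

\paragraph{Construction details.}
Let $s=k-1$ and $D=d-2s\ge d/3$. There are $2s$ \emph{selector} coordinates, indexed by $[s]\times\{\pm1\}$, which use two fixed values called on and off. The other $D$ coordinates are called \emph{columns}.
\begin{tcolorbox}
Choose $\sigma\in\{\pm1\}^s$ and $j^*\in[D]$ uniformly. Generate $m$ items independently as follows.
\begin{enumerate}
\item Draw $(\tau,N,\xi,y,z)$ from the template, and draw $i_1,\dots,i_N\in[s]$ uniformly and independently.
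\item Turn on the selectors $(i_r,\xi_r\sigma_{i_r})$ for $r\le N$. Leave the others off.
\item Put $y$ in column $j^*$ and decoys in the other columns. The hidden label is $z$.
\end{enumerate}
\end{tcolorbox}
Consider a query $(A,E)$ which requires the selectors in a set $A$ to be off and the columns to match a pattern $E$. Let $\theta_\pm$ be the fraction of $i\in[s]$ with $(i,\pm\sigma_i)\notin A$. Put $u=\theta_++\theta_-$ and $\delta=\theta_+-\theta_-$, so that $(u,\delta)\in\Delta$. Given $\xi$, the $r$th selector drawn avoids $A$ with probability $(u+\xi_r\delta)/2$. The expected frequency of the query is therefore exactly $P_E(u,\delta)$.

\begin{lemma}\label{lem:promise}
For every $\zeta>0$ there is a constant $c_1$ such that, for $m=\lceil c_1s\rceil$, the following hold with probability at least $0.99$. Every query $(A,E)$ has $|f-P_E(u,\delta)|\le\zeta$ and $|q-Q_E(u,\delta)|\le\zeta$. Every other query has $f,q\le\zeta$.
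\end{lemma}
\begin{proof}
Fix $j_0$ with $2^{-j_0}<\zeta/2$, and then a small constant $\eta>0$. Consider the averages over the stream of these quantities:
\begin{itemize}
\item the indicator of a query $(A,E)$ with at most $j_0$ decoy columns;
\item the indicator of a label, alone or together with one value in one column;
\item the indicator of a label, times the number of selectors in $A$ that are on.
\end{itemize}
The quantities are bounded, and there are $2^{O(s)}$ of them because $s\ge\log_2d-1$. By Hoeffding's inequality, for large $c_1$, all the averages are within $\eta$ of their expectations with probability at least $0.99$.

Let $\beta_{i,z}$ be the fraction of class $z$ in which selector $i$ is on. An item draws some index twice with probability $O(1/s)$. So the third kind of average gives
\[
\sum_{i\in A}\beta_{i,z}=\lambda_z(2-u)-\kappa_z\delta+O(\eta).
\]
Taking $A$ to be a singleton shows that every $\beta_{i,z}$ is $O(\eta)$. This settles the queries that require some selector not to be off. Since $\sum_i\beta_{i,z}\le L$, we also obtain
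\[
\prod_{i\in A}(1-\beta_{i,z})=e^{\lambda_z(u-2)+\kappa_z\delta}+O(\eta).
\]
Hence $f=P_E+O(\eta)$ and $q=Q_E+O(\eta)$ for patterns with at most $j_0$ decoys. For larger patterns, dropping conditions shows that $f$, $q$, $P_E$ and $Q_E$ are all at most $2^{-j_0}+O(\eta)$. Now take $\eta$ small enough.
\end{proof}

The \emph{skeleton} of the stream records, for each item, its type, its length, and the list of selectors drawn in Step~2. By (T1), it is independent of $(\sigma,j^*)$. Given the skeleton, $\sigma$ and $j^*$, the columns are independent. Each decoy column has a product law $\nu=\bigotimes_{t\le m}\nu_t$, and column $j^*$ has a product law $\mu_\sigma=\bigotimes_{t\le m}\mu_{\sigma,t}$. By (T3), $\mu_{\sigma,t}$ has the same support as $\nu_t$, and $\mu_{\sigma,t}\ge\rho\nu_t$ for a constant $\rho\in(0,1)$. Let $\mu=\E_\sigma\mu_\sigma$.

\begin{lemma}\label{lem:local}
There is a constant $c_2>0$ such that, with probability $1-o(1)$ over the skeleton, $\mu$ and $\nu$ have the same marginal on every set of at most $h=\lfloor c_2s\rfloor$ items.
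\end{lemma}
\begin{proof}
Fix the types and lengths. In a set $W$ of $x$ items, call a draw $i_r$ \emph{shared} if the same index occurs in another draw in $W$, possibly in the same item. If every item of $W$ has at least three shared draws, then at least $3x/2$ of the at most $Lx$ draws repeat an earlier one. For $Lx\le s$, this has probability at most $2^{Lx}(Lx/s)^{3x/2}$. The sum over all nonempty $W$ of size at most $h$ is at most
\[
\sum_{x=1}^h\Big(e\,\frac ms\,2^LL^{3/2}\sqrt{x/s}\Big)^x ,
\]
which is $o(1)$ if $c_2$ is small.

Outside this event, every such $W$ contains an item $t$ with at most two shared draws. The bits of $\sigma$ at its unshared draws affect no other item of $W$, and they make the corresponding signs independent and uniform. By (T1) and (T2), averaging over these bits turns $\mu_{\sigma,t}$ into $\nu_t$. Remove $t$ from $W$ and repeat.
\end{proof}

\section{The Space Lower Bound}

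Fix a skeleton with the property in Lemma~\ref{lem:local}. Split the stream into $b=O(1)$ consecutive blocks of at most $h/2$ items each, and put $r=\lfloor h/(4b)\rfloor=\Omega(s)$.

\begin{lemma}\label{lem:fool}
For $a\in[b]$, let $g_a$ be a function of the entries of one column in block $a$, with values in $[0,2^H]$. Then
\[
\Big|\E_\mu\prod_ag_a-\E_\nu\prod_ag_a\Big|\le b\,2^{bH}(1-\rho)^r .
\]
\end{lemma}
\begin{proof}
Let $\mu'=\E_\sigma\bigotimes_t(\mu_{\sigma,t}-\rho\nu_t)/(1-\rho)$. This is a probability distribution. Expanding the product shows that it also agrees with $\nu$ on any $h$ entries. We can sample from $\mu$ by sampling from $\mu'$ and then resampling each entry $t$ from $\nu_t$ with probability $\rho$. Thus $\E_\mu\prod_a g_a=\E_{\mu'}\prod_a\bar g_a$, where $\bar g_a\in[0,2^H]$ is the average of $g_a$ over the resampling.

In the orthogonal (Efron--Stein) decomposition with respect to $\nu$, resampling multiplies a component on $x$ entries by $(1-\rho)^x$. Write $\bar g_a=g_a^{\le}+g_a^{>}$, where $g_a^\le$ collects the components on at most $r$ entries. In $L^2(\nu)$ we have $\|g_a^\le\|\le2^H$ and $\|g_a^>\|\le(1-\rho)^r2^H$. Moreover,
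\[
\prod_a\bar g_a=\prod_ag_a^\le+\sum_a\big(g_1^\le\cdots g_{a-1}^\le g_a^>\big)\,\bar g_{a+1}\cdots\bar g_b .
\]
The first term on the right is a sum of functions of at most $br\le h$ entries. Its expectation under $\mu'$ is therefore $\prod_a\E_\nu g_a$. The square of each parenthesis is a sum of functions of at most $2br+h/2\le h$ entries. Its expectation can also be computed under $\nu$, where the blocks are independent. By Cauchy--Schwarz, each of the $b$ remaining terms contributes at most $2^{bH}(1-\rho)^r$ in absolute value.
\end{proof}

The next lemma says that a small-space algorithm cannot narrow down $\sigma$, even if it is told $j^*$ at the end.

\begin{lemma}\label{lem:list}
For every $c_3>0$ there is $c_4>0$ with the following property. Suppose that a deterministic $p$-pass algorithm uses $S\le c_4sD/p$ bits, and that its final state determines sets $B_1,\dots,B_D\subseteq\{\pm1\}^s$, each of density at most $2^{-c_3s}$. Then $\Pr[\sigma\in B_{j^*}]\le1/10$.
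\end{lemma}
\begin{proof}
Let $\Pi$ list the memory states at the ends of all blocks in all passes. It has at most $pbS$ bits. The inputs that produce a given value $\pi$ of $\Pi$ form a product set over the blocks.

Let $\Pr_0$ denote the experiment in which all columns $Y_1,\dots,Y_D$ are independent with law $\nu$. Under $\Pr_0$, the blocks remain independent given $\Pi=\pi$. So the conditional density of $Y_j$ with respect to $\nu$ factors as $\prod_ag_{\pi,j,a}$, where $g_{\pi,j,a}$ is the conditional density of its part $Y_{j,a}$ in block $a$. The columns other than $j^*$ have the same law in both experiments. Therefore
\begin{equation}\label{eq:change}
\Pr[\sigma,\;Y_j=Y,\;\Pi=\pi\mid j^*=j]=2^{-s}\mu_\sigma(Y)\,{\Pr}_0[\Pi=\pi]\prod_ag_{\pi,j,a}(Y).
\end{equation}

Call column $j$ \emph{flat} if $g_{\Pi,j,a}(Y_{j,a})\le2^H$ for all $a$. Under $\Pr_0$, the variable $\log_2g_{\Pi,j,a}(Y_{j,a})$ has mean $I(\Pi;Y_{j,a})$. Its negative part has mean at most $1$, since $x\log_2(1/x)\le1$. The $Y_{j,a}$ are independent, so $\sum_{j,a}I(\Pi;Y_{j,a})\le pbS$. Markov's inequality gives
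\[
\frac1D\sum_j{\Pr}_0[j\text{ is not flat}]\le\frac{pbS/D+b}{H}.
\]
Apply Lemma~\ref{lem:fool} to the functions $g_{\pi,j,a}\one[g_{\pi,j,a}\le2^H]$ and average over $\pi$. By~\eqref{eq:change},
\[
\Pr[j\text{ is flat}\mid j^*=j]\ge{\Pr}_0[j\text{ is flat}]-b\,2^{bH}(1-\rho)^r .
\]
Equation~\eqref{eq:change} also gives $\Pr[j\text{ is flat},\ \sigma\in B_j\mid j^*=j]\le2^{bH-c_3s}$. Altogether,
\[
\Pr[\sigma\in B_{j^*}]\le\frac{pbS/D+b}{H}+b\,2^{bH}(1-\rho)^r+2^{bH-c_3s}.
\]
Take $H=cs$ with a constant $c>0$ so small that the last two terms are $o(1)$. Then take $c_4=c/(20b)$.
\end{proof}

\begin{theorem}\label{thm:template}
Let $\gamma>\gamma'$. Suppose that a fixed template with $\ell$ labels and $n$ values has error less than $\alpha$, and that $F(1,1)>\gamma$ and $F(1,-1)<\gamma'$. Then every $p$-pass algorithm for thresholds $\gamma,\gamma'$ on $(\ell,\alpha)$-Naive Bayes streams over $[n]^d$ uses $\Omega(kd/p)$ bits. This holds even for streams of $O(k)$ items in uniformly random order.
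\end{theorem}
\begin{proof}
The hypotheses are strict inequalities, so we may assume $N\le L$. Choose $\zeta,\epsilon>0$ so that the error plus $2\zeta$ is less than $\alpha$, $F(1,-1)<\gamma'-\zeta$, and $F(1,\delta)>\gamma+\zeta$ for $\delta\in[1-2\epsilon,1]$. By Lemma~\ref{lem:promise}, the random stream is $(\ell,\alpha)$-Naive Bayes with probability at least $0.99$. Given $(\sigma,j^*)$ its items are i.i.d., so their order is uniformly random.

For $\sigma'\in\{\pm1\}^s$, let query $(\sigma',j)$ require all selectors $(i,-\sigma'_i)$ to be off and column $j$ to equal $1$. It has $k$ coordinates. If $\sigma'$ differs from $\sigma$ in $xs$ places, then $(u,\delta)=(1,1-2x)$.

Let $B_j$ consist of the strings $\sigma''$ for which the algorithm answers NO to $(-\sigma'',j)$ and YES to $(\sigma',j)$ for every $\sigma'$ within distance $\epsilon s$ of $\sigma''$. When the event of Lemma~\ref{lem:promise} holds and all answers are correct, we have $\sigma\in B_{j^*}$. This happens with probability at least $0.99\cdot3/4$.

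The sets $B_j$ and $-B_j$ have equal density and are at Hamming distance more than $\epsilon s$. The distance from a uniform point to $B_j$ is therefore at least $\epsilon s/2$ away from its mean throughout one of these two sets. By McDiarmid's inequality, $B_j$ has density at most $e^{-\epsilon^2s/2}$.

By averaging, we can fix the algorithm's coins and a skeleton satisfying Lemma~\ref{lem:local} so that $\Pr[\sigma\in B_{j^*}]\ge0.7$. Lemma~\ref{lem:list} now gives $S>c_4sD/p=\Omega(kd/p)$.
\end{proof}

\section{Two Hidden Classes}\label{sec:two}

\paragraph{Polynomials as measures.}
It remains to construct templates. To a polynomial $R=\sum R_{r,i}\delta^ru^i$ we associate the finitely supported signed measure
\[
[R](N,\xi)=\sum_{r=0}^NR_{r,N-r}\,\xi_1\cdots\xi_r .
\]
Summing over one sign at a time shows that
\[
\sum_{N,\xi}[R](N,\xi)\prod_{r=1}^N\frac{u+\xi_r\delta}2=R(u,\delta).
\]
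In particular, the total mass is $R(2,0)$. For comparison, a Poisson length of mean $2\lambda$ with uniform signs gives the function $e^{\lambda(u-2)}$.

Call $R$ \emph{admissible} if it has no terms of degree $1$ or $2$ in $\delta$. In that case, averaging $[R](N,\xi)$ over all but at most two signs gives the constant $R_{0,N}$, which is what (T2) requires. Polynomials in $u$ and $\delta^3$ are admissible, and they separate the points of $\Delta$. By the Stone--Weierstrass theorem, \emph{admissible polynomials approximate every continuous function uniformly on $\Delta$}.

\begin{theorem}\label{thm:two}
For every $C\ge1$ there are constants $\gamma\in(1/6,1/5)$ and $\alpha\in(0,\gamma/(10C))$ with the following property. For $\log_2d\le k\le d/3$, every $p$-pass algorithm for thresholds $\gamma$ and $\gamma-C\alpha$ on binary $(2,\alpha)$-Naive Bayes streams uses $\Omega_C(kd/p)$ bits.
\end{theorem}
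\begin{proof}
Let $\eta=1/(3C+3)$. Choose an admissible $R$ with $|R-\delta e^{u-2}|\le\eta$ on $\Delta$. By taking its odd part in $\delta$, we may assume that all its terms have degree at least $3$ in $\delta$.

The template has one type, $N$ is Poisson with mean $2$, and the signs are uniform. Values and labels lie in $\{\pm1\}$. For small $\epsilon>0$, define them by
\[
\E[y\mid N,\xi]=\epsilon\,\frac{[R](N,\xi)}{\Pr[N,\xi]},\qquad
\E[z\mid N,\xi,y]=\frac y2+2e^2\epsilon\,\xi_1\one[N=1].
\]
Since $[R]$ has finite support, both expressions lie in $(-1,1)$ when $\epsilon$ is small. Conditions (T1)--(T3) hold with $\nu_{\tau,N}$ uniform.

Given $N$, the value $y$ is uniform and independent of any single sign. Using also $\Pr[N=1]=2e^{-2}$, we get
\[
\E z=\E[zN]=0,\qquad \E[zy]=\tfrac12,\qquad \E\Big[z\sum_r\xi_r\Big]=4\epsilon .
\]
Thus $w_z=1/2$, $\lambda_z=1$, $\kappa_z=2\epsilon z$ and $\E[y\mid z]=z/2$. Each decoy in a pattern multiplies both $P_E$ and $Q_E$ by $1/2$. The patterns without decoys give
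\begin{align*}
P_\emptyset&=e^{u-2},& Q_\emptyset&=e^{u-2}\cosh(2\epsilon\delta),\\
P_{\{y=v\}}&=\tfrac12\big(e^{u-2}+v\epsilon R\big),&
Q_{\{y=v\}}&=\tfrac12e^{u-2}\big(\cosh(2\epsilon\delta)+\tfrac v2\sinh(2\epsilon\delta)\big),
\end{align*}
where the subscript $\emptyset$ denotes the pattern with no conditions. The error is at most $\eta\epsilon/2+O(\epsilon^2)$, which is less than $\alpha:=\eta\epsilon$ for small $\epsilon$. On the other hand,
\[
F(1,1)-F(1,-1)=\epsilon R(1,1)\ge\epsilon(1/e-\eta)>C\alpha .
\]
Choose $\gamma$ just below $F(1,1)=1/(2e)+O(\epsilon)$ and apply Theorem~\ref{thm:template}.
\end{proof}

\begin{corollary}\label{cor:fit}
For every $C\ge1$ there is $\alpha>0$ such that each of the following tasks on binary $(2,\alpha)$-Naive Bayes streams needs $\Omega(d^2)$ bits, for any constant number of passes and success probability $3/4$.
\begin{itemize}
\item[(a)] Compute a model, of any form, that predicts every $f_T(v)$ within $C\alpha$.
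\item[(b)] During the last pass, output a label for each item as it is read, using any fixed number of classes, so that $|f_T(v)-q_T(v)|\le C\alpha$ for all $T$ and $v$.
\end{itemize}
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:two} with $2C$ in place of $C$ and $k=\lfloor d/3\rfloor$. Given a model as in (a), answer YES when its prediction is at least $\gamma-C\alpha$. Given labels as in (b), count the values of each coordinate in each class. This produces a model as in (a). The hard streams have $O(d)$ items, so the counters take only $O(d\log d)$ bits.
\end{proof}

\section{The Original Thresholds}\label{sec:main}

The signal in Section~\ref{sec:two} changes a frequency only slightly. We now need a change by a factor of $4$, while the error stays below a tenth of the upper threshold. We work with unnormalized measures, aiming at thresholds $1.8$ and $0.45$ and at error below $0.18$. Put
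\[
\lambda=15/4,\qquad \omega=e^{\lambda}=42.52\ldots,\qquad G(u,\delta)=\omega\,e^{\lambda(u-2)+\delta/2}.
\]
The function $G$ will be the contribution of one class to the model. It is imitated by the admissible polynomial
\[
F_0=\tfrac{41}{40}u^4+\tfrac{11}{16}u\delta^3+\tfrac1{10}\delta^4+(\omega-16.4)(u/2)^{13}.
\]
We have $F_0(2,0)=\omega$, $F_0(1,1)>1.81$ and $F_0(1,-1)<0.441$. The measure $[F_0]$ is strictly positive on lengths $4$ and $13$, and it is zero elsewhere.

\begin{lemma}\label{lem:numbers}
\textup{(a)} On $\Delta\cap\{u\le1\}$ we have $|F_0-G|<0.176$.

\noindent\textup{(b)} On $\Delta$, the function $V=\frac32\omega e^{\lambda(u-2)}(e^{\delta/2}-1-\delta/2)$ satisfies $0\le V\le\min\{0.353,\,8(2-u)^2\}$.
\end{lemma}
\begin{proof}
(a) Write $\delta=ut$ with $t=\cos\theta$, and let $\psi(t)=\frac{41}{40}+\frac{11}{16}t^3+\frac1{10}t^4$. Then
\[
\psi(t)-\Big(1+\frac t2+\frac{t^2}8+\frac{t^3}{48}\Big)=\frac{\cos3\theta}6-\frac{\sin\theta\sin3\theta}{40}.
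\]
The right side has absolute value at most $\sqrt{1/36+1/1600}<0.169$. The Taylor remainder of $e^{t/2}$ is below $0.003$. Hence $|\psi(t)-e^{t/2}|<0.172$.

Let $x=1-u$. We claim that
\[
0.9(1-u^4)\le1-e^{-4x}\le1-u^4 .
\]
The second inequality follows from $u\le e^{-x}$. For the first, the function $0.1+0.9(1-x)^4-e^{-4x}$ is nonnegative at $x=0$ and at $x=1$. At a critical point it equals $0.1-0.9x(1-x)^3\ge0.1-0.9\cdot\frac{27}{256}>0$.

Put $\lambda'=\lambda+t/2$, so that $G=e^{t/2}e^{-\lambda'x}$. Define $\varrho=(1-e^{-\lambda'x})/(1-u^4)$ for $u<1$, and $\varrho=1$ for $u=1$. The claim and the concavity of $1-e^{-\lambda'x}$ in $\lambda'$ give
\[
0.9\min\{1,\lambda'/4\}\le\varrho\le\max\{1,\lambda'/4\}\le17/16 .
\]
Consequently
\[
e^{t/2}|\varrho-1|\le\max\Big\{0.1\,e^{1/2},\ e^{t/2}\big(\tfrac5{32}-\tfrac{9t}{80}\big)\Big\}<0.166 ,
\]
since the second expression has maximum $0.225\,e^{-11/36}$, attained at $t=-11/18$. Therefore
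\[
u^4\psi(t)-G=u^4\big(\psi(t)-e^{t/2}\big)+(1-u^4)\,e^{t/2}(\varrho-1)
\]
has absolute value less than $0.172$. The last term of $F_0$ adds less than $0.0032$.

(b) For $|x|\le1/2$, the power series gives $0\le e^x-1-x\le\frac{x^2}{2(1-|x|/3)}\le\frac{x^2}2e^{|x|/2}$. Since $u-2\le-|\delta|$,
\[
V\le\tfrac3{16}\,\omega\,\delta^2e^{-3.5|\delta|}\le\tfrac3{16}\,\omega\Big(\frac2{3.5e}\Big)^2<0.353 .
\]
The middle expression is also at most $8\delta^2\le8(2-u)^2$.
\end{proof}

Part (a) covers only half of $\Delta$. We repair the other half by adding long items, which the queries with $u\le1$ almost never count.

\begin{lemma}\label{lem:extend}
There are an admissible polynomial $F_1$ and finitely many positive numbers $\lambda_\tau,\omega_\tau$, $\tau=1,\dots,\ell_0$, such that:
\begin{itemize}
\item[(i)] for each $N$, the measure $[F_1](N,\cdot)$ is either strictly positive or zero, and $F_1(2,0)=\sum_\tau\omega_\tau$;
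\item[(ii)] $0\le F_1\le0.001$ on $\Delta\cap\{u\le1\}$;
\item[(iii)] $\big|F_0+F_1-G-\sum_\tau\omega_\tau e^{\lambda_\tau(u-2)}\big|<0.178$ on $\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
By compactness, Lemma~\ref{lem:numbers}(a) remains true on $\Delta\cap\{u\le u_2\}$ for some $u_2\in(1,2)$. Fix $1<u_0<u_1<u_2$. Choose an admissible $\tilde G$ with $|\tilde G-G|<0.1$ on $\Delta$ and $\tilde G(2,0)=\omega$. For a large integer $M$, define
\[
\chi(u)=1-\big(1-(u/2)^M\big)^{\lceil(2/u_1)^M\rceil},\qquad R=\chi\cdot(\tilde G-F_0).
\]
The polynomial $R$ is admissible, has no constant term, and satisfies $R(2,0)=0$. We have $0\le\chi\le1$ on $[0,2]$, and $1-\chi\le\exp(-(u_2/u_1)^M)$ on $[u_2,2]$. For large $M$ it follows that $F_0+R=(1-\chi)F_0+\chi\tilde G$ is within $0.176$ of $G$ on all of $\Delta$.

Let $a_N$ be the sum of the absolute values of the coefficients of total degree $N$ in $R$, and let $\|R\|=\sum_Na_Nu_0^N$. This norm on polynomials is submultiplicative, and $\|\chi\|\le\exp(2(u_0/u_1)^M)-1$. So $\|R\|\to0$ as $M\to\infty$.

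For each $N$ with $a_N>0$, introduce an index $\tau$ with
\[
\lambda_\tau=N,\qquad\omega_\tau=2a_N\,N!\,N^{-N}e^{2N}.
\]
The power series of $\omega_\tau e^{\lambda_\tau(u-2)}$ has positive coefficients, and the coefficient of $u^N$ is $2a_N$. Its value at $u=1$ is $2a_NN!(e/N)^N\le2e\sqrt N\,a_N$. These values sum to $O(\|R\|)$, where the constant depends only on $u_0$. Fix $M$ so large that their sum plus $\|R\|$ is below $0.0005$.

Finally, let $X_\tau$ be Poisson with mean $2\lambda_\tau$, and set
\[
F_1=R+\sum_\tau\omega_\tau\,\E\big[(u/2)^{\min(X_\tau,L')}\big].
\]
Choose $L'>\deg R$ so large that the sum differs from $\sum_\tau\omega_\tau e^{\lambda_\tau(u-2)}$ by less than $0.0005$ on $[0,2]$. For $N\le L'$, the coefficient of $u^N$ in the sum exceeds $a_N$, while $|[R](N,\xi)|\le a_N$. This gives (i), and hence $F_1\ge0$ on $\Delta$. Since $|R|\le\|R\|$ on $\Delta\cap\{u\le1\}$, the preceding estimates give (ii) and (iii).
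\end{proof}

\paragraph{Construction details.}
Put $\lambda_0=\lambda$ and $\omega_0=\omega$. Fix a large integer $M_*$, and let $K$ be any sufficiently large real number. All signs are uniform.
\begin{tcolorbox}
\begin{enumerate}
\item Each type $\tau\in\{0,\dots,\ell_0\}$ has mass $K$ and Poisson length of mean $2\lambda_\tau$. One further type $*$ has mass $0.177$. Its length is $2M_*^2$ with probability $1/M_*$, and $0$ otherwise.
\item The event $y=1$ has measure $[F_0]$ in type $0$, measure $\omega_\tau[F_1]/F_1(2,0)$ in type $\tau\ge1$, and measure zero in type $*$. When $y\ne1$, it is uniform on $\{2,3\}$.
\item The label is the type, except that a \emph{main class} of mass $3\omega/2$ is removed from type $0$. It consists of the part of type $0$ with $y=1$, together with mass $\omega/2$ of the part with $y\neq1$. The latter is chosen so that the class has on average $17/4$ positive signs and $13/4$ negative signs. The choice does not depend on whether $y$ is $2$ or $3$.
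\end{enumerate}
\end{tcolorbox}
The measures in Step~2 are fixed and finitely supported. So this step is possible for large $K$, and $\Pr[y=1\mid\tau,N,\xi]=O(1/K)$ uniformly. Admissibility and the positivity of $[F_0]$ and $[F_1]$ give (T2) and (T3).

For Step~3, the total number of signs of each kind under $[F_0]$ is
\[
2\cdot16.4+6.5(\omega-16.4)<203 .
\]
The required totals are $\frac{17}4\cdot\frac32\omega$ and $\frac{13}4\cdot\frac32\omega$, and both exceed $207$. Any two nonnegative deficits can be supplied by a finitely supported measure of mass $\omega/2$ on pairs $(N,\xi)$. For large $K$, this fixed measure fits inside the part of type $0$ with $y\ne1$.

\begin{theorem}\label{thm:main}
There are absolute constants $\ell$ and $\gamma_0>0$ such that the following holds for every fixed $\gamma\in(0,\gamma_0)$. For $\log_2d\le k\le d/3$, every $p$-pass algorithm for thresholds $\gamma$ and $\gamma/4$ on $(\ell,\gamma/10)$-Naive Bayes streams over $[3]^d$ uses $\Omega_\gamma(kd/p)$ bits.
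\end{theorem}
\begin{proof}
The template has $\ell=\ell_0+3$ classes, independently of $K$. Their parameters $(\lambda_z,\kappa_z)$ are as follows:
\begin{itemize}
\item $(\lambda,1/2)$ for the main class;
\item $\big(\lambda,-\frac{3\omega/4}{K-3\omega/2}\big)$ for the rest of type $0$;
\item $(\lambda_\tau,0)$ for type $\tau\ge1$, and $(M_*,0)$ for type $*$.
\end{itemize}
The unnormalized signal is $F=F_0+F_1$, so $F(1,1)>1.8$ and $F(1,-1)<0.45$. We show that the unnormalized error is at most $0.179$. First consider the patterns that require $y_j=1$ for all $j\in J$.

\emph{Case $J=\{0\}$.} Here $P=F$ and $Q=G+\sum_{\tau\ge1}\omega_\tau e^{\lambda_\tau(u-2)}$. Lemma~\ref{lem:extend}(iii) applies.

\emph{Case $J=\{j\}$ with $j\ge1$.} A decoy is independent of the signs given $(\tau,N)$, so $P=F(u,0)$. The event $y_j=1$ has mass $\omega_\tau$ in type $\tau$, and mass only $O(1/K)$ in the main class. Hence
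\[
Q=G(u,0)+\sum_{\tau\ge1}\omega_\tau e^{\lambda_\tau(u-2)}+O(1/K).
\]
Apply Lemma~\ref{lem:extend}(iii) at the point $(u,0)$.

\emph{Case $|J|\ge2$.} Some member of $J$ is a decoy. It equals $1$ with probability $O(1/K)$, given the label and all other variables. For any other member $j$, the event $y_j=1$ has mass $F(2,0)=O(1)$. So both $P$ and $Q$ are $O(1/K)$.

\emph{Case $J=\emptyset$.} The types $\tau\ge1$ contribute equally to $P$ and $Q$. Type $0$ contributes $Ke^{\lambda(u-2)}$ to $P$. To $Q$ it contributes
\[
e^{\lambda(u-2)}\Big(\tfrac32\omega e^{\delta/2}+K-\tfrac32\omega-\tfrac34\omega\delta+O(1/K)\Big).
\]
Including type $*$, we obtain
\[
Q-P=V-0.177\big(1-e^{M_*(u-2)}\big)+O(1/M_*+1/K).
\]
By Lemma~\ref{lem:numbers}(b), $V\le8/M_*$ when $2-u\le M_*^{-1/2}$. Elsewhere $V\le0.353$ and $e^{M_*(u-2)}\le e^{-\sqrt{M_*}}$. Since $V\ge0$, it follows that $|Q-P|\le0.178$ for large $M_*$ and $K$.

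Now take an arbitrary pattern. In both $P_E$ and $Q_E$, the indicator of $y_j=2$ or of $y_j=3$ may be replaced by $(1-\one[y_j=1])/2$. Expanding expresses $P_E-Q_E$ as a linear combination of the differences treated above. The absolute values of the coefficients sum to $1$, so the error is at most $0.179$.

Divide all measures by the total mass $Z=(\ell_0+1)K+0.177$, and let $\gamma=1.8/Z$. Then the error is below $\gamma/10$, while $F(1,1)>\gamma$ and $F(1,-1)<\gamma/4$. Every sufficiently small $\gamma$ arises from some $K$. Theorem~\ref{thm:template} completes the proof.
\end{proof}

\section{Concluding Remarks}

Under the assumption of~\cite{KMVX}, observing the class can make the difference between nearly linear and quadratic space. Our proofs use the additive error that this assumption allows on each subcube. They make no claim about streams that follow the model exactly, or that are close to it in total variation distance. Three quantitative questions remain.
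\begin{itemize}
\item The number of classes in Theorem~\ref{thm:main} is a large constant that we have not computed. Do two classes suffice for thresholds $\gamma$ and $\gamma/4$?
\item We treat $\gamma$ as a constant. Is the factor $1/\gamma$ in the sampling bound needed together with the factor $kd$?
\item Can $p$ passes save a factor of $p$, as our bounds would permit?
\end{itemize}

\end{document}
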